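# Moving windows: Unbiased low-memory backpropagation through deep convolutional networks, and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized probing can shrink the stored input of a convolutional layer to a few numbers, but the backward pass still needs the derivative of every nonlinearity at every pixel. Sampling these derivatives independently across layers makes the variance exponential in depth. We study how much of this memory is needed in stride-one circular convolutional networks with $3^d$ kernels, $L$ layers, $C$ channels and $N$ pixels in $d$ dimensions.

We store each layer on a window of $m\ll N$ pixels that moves randomly with depth. The resulting gradient is exactly unbiased for all weights, inputs and losses, and requires no recomputation. For He-initialized ReLU networks of any width and a white output residual, its relative second moment is $O(N/m)\exp(O(L/m^{2/d}))$. For the first-layer bias gradient this is optimal among unbiased data-independent masks, up to the constants. A window of side $\sqrt L$, far smaller than the receptive field, thus removes the exponential factor. For arbitrary weights we prove an operator-norm bound with exponent $L/m^{1/d}$.

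We then prove information-theoretic lower bounds with both exponents. For $p=1,2$ we construct wide networks with orthogonal convolutions and real-valued inputs on which every unbiased scheme that keeps $mLC$ bits before seeing the residual has relative second moment
$$\Omega(N/m)\,\min\{\exp(\Omega(L/m^{p/d})),\ C^{1/5}/L^{6d}\}.$$
This holds for arbitrary encodings and unlimited computation, and it follows from a correlation bound that also covers biased schemes.

## 1 Introduction

Training a convolutional neural network (CNN) on large images or volumes is often limited by what the forward pass must retain for the backward pass. We call this record the *tape*. With $L$ layers, $C$ channels and $N$ pixels, the usual tape holds about $NCL$ numbers. It serves two purposes. The inputs of the convolutions are used to form weight gradients. The derivatives of the nonlinearities, which we call *gates*, are used to carry the residual to earlier layers.

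Randomization handles the first purpose well. XConv (Thatipelli et al., 2021) writes the weight gradient as a trace and keeps only a few random projections of each input. The error made in one layer does not reach the others. Gates are harder, because their errors multiply. Oktay et al. (2021) report that randomizing every Jacobian gives variance exponential in depth, and both papers keep one exact sign per ReLU. This leaves $NCL$ bits however strongly the convolutions are compressed. Other approaches recompute activations (Griewank & Walther, 2000; Chen et al., 2016), accept a biased gradient (Fang et al., 2022), or backpropagate from selected output pixels through their whole receptive fields (Li et al., 2014). The last option is unbiased and independent of resolution, but its tape has order $CL^{1+d}$.

We ask how small the tape of a whole network can be before the variance explodes. The benchmark is subsampling. Keeping $m$ of $N$ orthogonal contributions to a gradient multiplies its second moment by $N/m$. We seek the smallest $m$ for which a deep network can be differentiated at this rate, with no additional penalty for depth.

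At a random initialization the answer is set by diffusion. The residual from one output pixel spreads over a distance of order $\sqrt L$ (Luo et al., 2016). Truncating it at that distance introduces bias, but we show that a slowly moving window removes the bias at bounded cost. Conversely, a Faber–Krahn inequality shows that a smaller region loses the residual at an exponential rate. Our main lower bound extends this obstruction from regions of pixels to arbitrary bit strings.

**Practical implications.** The method adds one scalar mask per layer to ordinary backpropagation and leaves the forward computation unchanged. Its tape and the cost of its backward convolutions do not depend on the resolution. The forward pass still needs working memory for the current layer. Our results are theoretical, and we report no experiments.

**Contributions.** For the plain convolutional networks defined in Section 3:

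- We give an unbiased estimator with $m$ stored pixels per layer. Its depth penalty is $\exp(O(L/m^{2/d}))$ at He initialization with an independent isotropic residual. For arbitrary weights the penalty is $\exp(O(L/m^{1/d}))$, relative to the product of squared layer norms (Theorem 1).
- We show that the first exponent is optimal among unbiased data-independent masks, for the first-layer bias gradient of He-initialized networks of any width (Proposition 1).
- We prove lower bounds with both exponents for all encodings, on constructed wide networks in real arithmetic, up to a cap polynomial in the width. Once the width exceeds a fixed power of $L$, the smallest tapes that attain the subsampling rate on these two families have $\Theta(CL^{1+d/2})$ and $\Theta(CL^{1+d})$ bits (Theorem 2).

**Outline.** Section 2 explains the idea. Section 3 states the results, and Section 4 gives the algorithm. Section 5 discusses related work. All proofs are in the appendix.

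## 2 Overview of moving windows

A gradient is a sum over paths that start at an output pixel and move by at most one pixel per coordinate at each layer. If only some pixels are stored, only the paths through those pixels can be evaluated. For the sum to remain unbiased, every path must have some chance of being kept.

If each layer keeps a fraction $m/N$ of its pixels independently, a path survives with probability $(m/N)^L$. A single window used at every layer does better on typical paths, but it never contains a path that travels farther than its side length.

We use a window of half-width $w$ that occasionally jumps by $w$ pixels. As a path approaches the edge, its weight is transferred smoothly to the event that the window jumps after it. A typical path needs about $w^2$ layers to reach the edge, and each transfer costs a constant factor. This suggests a total cost of $\exp(O(L/w^2))$, which we prove below.

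A general encoder need not store pixels at all. It could store projections, parities of gates across layers, or a sketch of the Jacobian. We handle such encoders by comparing two gate patterns that produce the same tape. A short tape can force strong agreement between the patterns only on a small volume. In our wide networks, the inner product of their Jacobians is controlled by the probability that a random walk stays in that volume.

## 3 Theory

We first treat masks, then construct the moving window, and finally allow arbitrary encodings. Throughout, $c,c_1,c_2$ denote positive constants depending only on $d$.

Let $\Omega=(\mathbb Z/n\mathbb Z)^d$ with $n\ge3$, and put $N=n^d$, $\mathcal K=\{-1,0,1\}^d$ and $K=3^d$. For $l=1,\dots,L$ the network computes
$$z_l(v)=\sum_{k\in\mathcal K}W_l(k)\,x_{l-1}(v+k)+b_l,\qquad x_l(v)=\sigma_l(z_l(v))\in\mathbb R^C,$$
where $\sigma_l$ acts entrywise. We write $W_l$ for the convolution operator and $\|W_l\|$ for its operator norm. The gates are $D_l(v)=\operatorname{diag}\sigma_l'(z_l(v))$. The *residual* $\lambda$ is the gradient of the loss with respect to $x_L$.

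**Masked backpropagation.** Given masks $a_l:\Omega\to\mathbb R$, set
$$\hat\lambda_L=\lambda,\qquad \hat\delta_l(v)=a_l(v)D_l(v)\hat\lambda_l(v),\qquad \hat\lambda_{l-1}=W_l^\top\hat\delta_l. \tag{1}$$
The estimated weight and bias gradient of layer $l$ is
$$\hat g_l=\Big(\big(\textstyle\sum_v\hat\delta_l(v)\,x_{l-1}(v+k)^\top\big)_{k\in\mathcal K},\ \ \sum_v\hat\delta_l(v)\Big). \tag{2}$$
Taking all masks equal to one gives the exact gradient $g_l$.

A *path* is a sequence $\gamma=(\gamma_L,\dots,\gamma_l)$ with $\gamma_{j-1}-\gamma_j\in\mathcal K$. Its weight is $a(\gamma)=\prod_{j=l}^La_j(\gamma_j)$. A *mask scheme* is a random sequence of masks, independent of the network, input and residual, such that $\mathbb E\,a(\gamma)=1$ for every path. The masks may depend on one another. Define
$$\Lambda_l=\mathbb E_\gamma\,\mathbb E\,a(\gamma)^2,$$
where $\gamma_L$ is uniform on $\Omega$ and the steps are independent and uniform on $\mathcal K$.

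A *He network* has ReLU activations, an arbitrary fixed input, and independent symmetric parameters. The weights have variance $2/(KC)$, and the biases are atomless with finite variance. A residual is *white* if it is independent of the network and $\mathbb E\lambda\lambda^\top=I$.

**Proposition 1.** *Every mask scheme satisfies $\mathbb E\hat g_l=g_l$ for every network, input and residual. Moreover:*

*(a) For a He network and a white residual, the bias gradient $g$ of layer $l$ and its estimate satisfy $\mathbb E\|\hat g\|^2=\Lambda_l\,\mathbb E\|g\|^2$. The same holds for all of $g_l$ if the law of the masks is translation invariant.*

*(b) If $L\ge4$, $1\le m\le N/(4K)$ and $\sum_l|\operatorname{supp}a_l|\le mL$ almost surely, then*
$$\Lambda_1\ge\frac N{4m}\exp\Big(\frac{L}{27(4Km)^{2/d}}\Big).$$

**Moving windows.** Fix an integer $2\le w\le n/2$ and a parameter $\eta>0$, and let $\theta=\pi/(2w)$. Representing residues modulo $n$ in $[-n/2,n/2]$, define
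$$u_0(t)=\cos^2(\theta t)\,\mathbf 1\{|t|\le w\},\qquad u(v)=\prod_{i=1}^du_0(v_i).$$
A *jump* $\xi$ has independent coordinates. Each equals $w$ or $-w$ with probability $\eta/(1+3\eta)$ apiece, and is zero otherwise. Put $\bar u(v)=\mathbb E\,u(v-\xi)$.

Draw the center $y_L$ uniformly from $\Omega$, and obtain $y_{l-1}$ from $y_l$ by adding an independent jump. With the convention $0/0=0$, the masks are
$$a_L(v)=\frac N{w^d}\,u(v-y_L),\qquad a_{l-1}(v)=\frac{u(v-y_{l-1})}{\bar u(v-y_l)}. \tag{3}$$

**Theorem 1.** *The masks (3) form a translation-invariant mask scheme with $(2w-1)^d$ pixels per layer. In particular, the gradient is unbiased.*

*(a) If $\eta=3\theta^2$, then $\Lambda_l\le (N/w^d)\,e^{25dL/w^2}$. Hence, for a He network of any width and a white residual,*
$$\mathbb E\|\hat g_l\|^2\le\frac N{w^d}\,e^{25dL/w^2}\;\mathbb E\|g_l\|^2 .$$
*Suppose instead that $\lambda$ is independent of the He network and $\mathbb E\lambda(v)\lambda(v)^\top=I$ for each $v$, with arbitrary correlations between pixels. Let $g_{l,v}$ be the contribution of $\lambda(v)$ to $g_l$. Then*
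$$\mathbb E\|\hat g_l\|^2\le2^d\,e^{25dL/w^2}\;N\sum_v\mathbb E\|g_{l,v}\|^2. \tag{4}$$

*(b) If $\eta=\theta$ and all $|\sigma_j'|\le1$, then for arbitrary weights, input and residual,*
$$\mathbb E\|\hat\delta_l\|^2\le\frac N{w^d}\,e^{cL/w}\,\|\lambda\|^2\prod_{j>l}\|W_j\|^2,$$
*and $\|\hat g_l\|^2\le(2w)^d\big(1+K\max_v\|x_{l-1}(v)\|^2\big)\|\hat\delta_l\|^2$.*

The quantity $N\sum_v\mathbb E\|g_{l,v}\|^2$ in (4) is the second moment obtained by sampling one output pixel and backpropagating exactly through its receptive field. A window with $w$ of order $\sqrt L$ matches it within a constant factor. The tape falls from order $CL^{1+d}$ to order $CL^{1+d/2}$, which for images is from $CL^3$ to $CL^2$.

**Arbitrary encodings.** An *$M$-bit scheme* consists of an encoder and a decoder. Both know the network and share an independent random seed. The encoder sees the input and writes $M$ bits. The decoder sees these bits and the residual, and outputs an estimate $\hat g$. Neither has any limit on computation.

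The encoder does not see the residual. This is the situation of a block inside a larger differentiable program, and of the XConv layer itself. We measure accuracy by
$$\operatorname{corr}^2(\hat g,g)=\frac{(\mathbb E\langle\hat g,g\rangle)^2}{\mathbb E\|\hat g\|^2\;\mathbb E\|g\|^2}.$$
For an unbiased scheme, this is the reciprocal of the relative second moment $\mathbb E\|\hat g\|^2/\mathbb E\|g\|^2$.

**Theorem 2.** *Let $p\in\{1,2\}$, $L\ge4$, $n\ge2L+1$ and $R=(2L+1)^d$. Let $m$ be an integer with $K\le m\le N/(184K)$. There is an integer $G\le R$ such that, for every multiple $C\ge R^6$ of $G$, there are a network and a distribution of inputs in $(-1,1)^{NC}$ with the following properties.*

*The convolutions are orthogonal, and $\sigma_l(z)=|z|-\beta_l$ for constants $\beta_l$. Let $\lambda$ be an independent standard Gaussian residual, let $g$ be the gradient with respect to $b_1$, and put $M=mLC$.*

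*(a) Every $M$-bit scheme, biased or not, satisfies*
$$\operatorname{corr}^2(\hat g,g)\le c_2\,\frac mN\left[\exp\Big(-\frac{c_1L}{m^{p/d}}\Big)+\frac{R^6}{C^{1/5}}\right].$$

*(b) A moving window gives an unbiased $M$-bit scheme with*
$$\frac{\mathbb E\|\hat g\|^2}{\mathbb E\|g\|^2}\le c_2\,\frac Nm\exp\Big(\frac{c_2L}{m^{p/d}}\Big).$$

For $p=2$ the layers are independent random orthogonal convolutions, and signals spread diffusively, as in a He network. For $p=1$ the weights are arranged to transport signals along straight lines. Both networks can be written as ReLU networks with $2C$ channels, because $|z|=\operatorname{ReLU}(z)+\operatorname{ReLU}(-z)$.

Suppose that $C/R^{30}\to\infty$. On these networks, an unbiased scheme can then reach relative second moment $O(N/m)$ if and only if $m=\Omega(L^{d/p})$. This gives the thresholds $CL^{1+d/2}$ and $CL^{1+d}$. The required width does not depend on $N$, and we have not optimized its exponent.

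Two restrictions deserve comment. First, some term polynomial in $1/C$ is unavoidable. An encoder can compute the $NC\times C$ Jacobian with respect to $b_1$, whose Frobenius norm is constant here, and store the signs of $M$ Gaussian projections of it. The resulting unbiased estimate has relative second moment $O(1+NC^2/M)$ at every depth.

Second, the hard inputs contain detail at scale $(2\sqrt C)^{-L}$. Theorem 2 is therefore a statement about real arithmetic. It does not exclude savings by recomputation at a fixed input precision. Proposition 1 has neither restriction, but it covers only masks.

## 4 Stochastic optimization with moving windows

### 4.1 Windowed backpropagation

The centers do not depend on the data, so they can be drawn before the forward pass.

> **Algorithm 1.** Moving-window gradient.
>
> **Forward pass**
> 1. Draw the centers $y_L,\dots,y_1$.
> 2. Evaluate the network exactly.
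> 3. At layer $l$, keep $D_l$ on $\|v-y_l\|_\infty<w$ and $x_{l-1}$ on $\|v-y_l\|_\infty\le w$.
>
> **Backward pass**, for $l=L,\dots,1$
> 1. Form $a_l$ from the centers by (3).
> 2. Compute $\hat\delta_l$ and $\hat\lambda_{l-1}$ by (1).
> 3. Compute $\hat g_l$ by (2).

The tape holds $O(CLw^d)$ numbers. Given $\lambda$, the backward pass takes $O(C^2Lw^d)$ operations. Bias gradients need only the gates, which cost one bit each for ReLU or absolute-value activations. The stored inputs can be compressed further by XConv probing. This preserves unbiasedness if the probes are independent of the masks.

### 4.2 Practical guidance

At He initialization, $w\ge5\sqrt{dL}$ limits the depth penalty to a factor $e$. This guarantee gives a window smaller than the receptive field only when $L$ exceeds about $25d$. The constant comes from a convenient upper bound. The exact value of $\Lambda_l$ factors over coordinates and follows a linear recursion on $2w-1$ offsets, so $w$ and $\eta$ can be tuned without running a network.

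Training may destroy the diffusive behavior. The estimator remains unbiased, and Theorem 1(b) still applies with $\eta=\theta$. If the loss is an average over pixels with bounded derivatives, then $N\|\lambda\|^2$ is bounded. For bounded activations and layer norms, the gradient bound is then independent of the resolution.

## 5 Related work

Compression of linear-layer inputs is studied by Chakrabarti & Moseley (2019), Oktay et al. (2021), Thatipelli et al. (2021) and Li et al. (2026). Path sampling as a framework for randomized differentiation is due to Oktay et al. Bakong et al. (2026) analyze variance propagation for locally unbiased Jacobian sketches and find optimal sketches for a single layer. Our masks are not locally unbiased on the whole image. Their conditional mean is one on the pixels that the residual can reach, which is why the factor $N/m$ is paid only once.

Stochastic backpropagation (Cheng et al., 2022; Fang et al., 2022) stores a subset of positions, usually shared across layers. It is the closest algorithm to ours, but it discards paths that leave the subset. Pinckaers et al. (2019) obtain exact gradients by tiling and recomputation. Removing truncation bias by random continuation and reweighting appears along the time axis in Tallec & Ollivier (2017). The diffusive spreading of gradients is described by Luo et al. (2016) and Xiao et al. (2018), and our second-moment calculation uses the symmetry behind He et al. (2015).

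Safaryan et al. (2022) prove bit–variance lower bounds for compressing an arbitrary vector. These do not address the structured set of Jacobians of a fixed network. Our construction combines shift convolutions (Wu et al., 2018) with folding (Montúfar et al., 2014). Lemma 2 uses the Fourier argument of Nash (1958). Lemma 5 is a variant of the level-one and level-two inequalities on the cube (Talagrand, 1996), proved by entropy in the spirit of Impagliazzo et al. (2014). To our knowledge, the masks (3) and the dependence on depth in our upper and lower bounds are new.

## 6 Conclusion and future work

A plain deep CNN admits an unbiased gradient from a tape that is independent of the resolution and much smaller than the receptive field. At He initialization, side length $\sqrt L$ is the threshold at which masks attain the subsampling rate. On wide random orthogonal networks with suitably chosen real inputs, no encoding lowers this threshold. Other weights raise it to the order of the full receptive field.

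Our analysis does not cover strides, normalization across pixels or attention. It remains open where trained networks fall between the two exponents, and what the optimal tape is when precision is fixed and recomputation is allowed.

## A Appendix

### A.1 Preparation lemmas for Proposition 1

Call a random network *isotropic* if there is a filtration $(\mathcal F_l)$ for which $W_l,D_l$ are $\mathcal F_l$-measurable and
$$\mathbb E\Big[\big\|D_l(v)\textstyle\sum_kW_l(k)t_k\big\|^2\,\Big|\,\mathcal F_{l-1}\Big]=\frac1K\sum_k\|t_k\|^2 \tag{5}$$
for all $l$, all $v$, and all $\mathcal F_{l-1}$-measurable vectors $t_k$.

**Lemma 1.** *He networks are isotropic. In an isotropic network, consider a scalar parameter of layer $l$ for which the derivative $\tau(v)$ of $z_l(v)$ is $\mathcal F_l$-measurable. Put $S(v)=\mathbb E\|D_l(v)\tau(v)\|^2$. A mask scheme estimates the derivative of the loss by $\langle\lambda,t_L\rangle$, where $t_L$ does not depend on $\lambda$, is supported on $\operatorname{supp}a_L$, and satisfies*
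$$\mathbb E\|t_L\|^2=N\,\mathbb E_\gamma\big[S(\gamma_l)\,\mathbb E\,a(\gamma)^2\big]. \tag{6}$$

*Proof.* In a He network, let $\mathcal F_l$ be generated by the first $l$ layers. Negate row $i$ of every $W_l(k)$ together with entry $i$ of $b_l$. This preserves their law and the square of $(\sum_kW_l(k)t_k)_i$. It also switches gate $i$, since $z_l(v)_i\ne0$ almost surely. Channel $i$ therefore contributes $\frac12\cdot\frac2{KC}\sum_k\|t_k\|^2$, which proves (5).

Transposing (1) gives $t_l(v)=a_l(v)D_l(v)\tau(v)$ and
$$t_j(v)=a_j(v)D_j(v)\sum_kW_j(k)\,t_{j-1}(v+k)\qquad(j>l).$$
Conditionally on the masks, (5) gives $\mathbb E\|t_j(v)\|^2=a_j(v)^2K^{-1}\sum_k\mathbb E\|t_{j-1}(v+k)\|^2$. Iterating and summing over $v$ proves (6). ∎

**Lemma 2.** *Let $\Gamma=\{-s,\dots,s\}^d$ with $3\le2s+1\le n$, and let $G=|\Gamma|$, $T\ge4$ and $\mu\ge1$. Suppose $Q_1,\dots,Q_T:\Omega\times\Gamma\to[0,1]$ satisfy $G^{-1}\sum_{t,v,\nu}Q_t(v,\nu)^2\le\mu T$. Define*
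$$(\mathcal T_tf)(v)=\frac1G\sum_{\nu\in\Gamma}Q_t(v,\nu)f(v+\nu),\qquad Z=\langle\mathbf 1,\mathcal T_T\cdots\mathcal T_1\mathbf 1\rangle .$$

*(a) If $s=1$ and $\mu\le N/(4K)$, then $Z\le4\mu\exp\big(-T(4K\mu)^{-2/d}/27\big)$.*

*(b) If $G\ge8\mu$, then $Z\le8\mu\,2^{-T/2}$.*

*Proof.* Call $t$ *good* if $G^{-1}\sum_{v,\nu}Q_t(v,\nu)^2\le2\mu$. At least $T/2$ indices are good. For these, Jensen's inequality bounds both $\|\mathcal T_t\mathbf 1\|^2$ and $\|\mathcal T_t^\top\mathbf 1\|^2$ by $2\mu$.

Every $\mathcal T_t$ is nonnegative and dominated entrywise by a doubly stochastic matrix. Its norm is therefore at most one. For the same reason, deleting the factors before the first good index and after the last cannot decrease $Z$. If all good factors have norm at most $\zeta\le1$, we obtain
$$Z\le2\mu\,\zeta^{T/2-2}. \tag{7}$$
In case (b), a good factor has $\|\mathcal T_t\|_F^2\le2\mu/G\le1/4$, so we may take $\zeta=1/2$.

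In case (a), fix a good $t$. Put $\varphi(v)=\max_\nu Q_t(v,\nu)$ and $\mu'=2K\mu$, so that $\|\varphi\|^2\le\mu'\le N/2$. Let $P$ be the symmetric operator that averages over $\mathcal K$. Entrywise domination gives $\|\mathcal T_t\|\le\|\varphi P\|=\|P\varphi\|$.

For a unit vector $f$, put $\psi=\varphi f$. Then $\|\psi\|\le1$, and its unnormalized Fourier coefficients satisfy $|\hat\psi(\omega)|^2\le\|\psi\|_1^2\le\mu'$. Choose $r\ge0$ with $(2r+1)^d=N/(2\mu')$. By Parseval's identity, the frequencies with $\|\omega\|_\infty\le r$ contribute at most $1/2$ to $\|\psi\|^2$.

Any other frequency has $\|\omega\|_\infty\ge\max(r,1)\ge(2r+1)/3$. Hence $x=\|\omega\|_\infty/n$ lies in $[(2\mu')^{-1/d}/3,\ 1/2]$. At this frequency the multiplier of $P$ has modulus at most
$$\big|1-\tfrac43\sin^2\pi x\big|\le1-\tfrac83x^2\le1-b,\qquad b=\tfrac8{27}(2\mu')^{-2/d}.$$
Thus $\|P\psi\|^2\le1-b/2$, and we may take $\zeta=e^{-b/4}$ in (7). Since $\zeta^{-2}\le2$, claim (a) follows. ∎

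### A.2 Proof of Proposition 1

Expanding (1) writes $\hat\delta_l(v)$ as a sum over paths ending at $v$. Each term is $a(\gamma)$ times the corresponding term of exact backpropagation. Since $\mathbb E\,a(\gamma)=1$ and (2) is linear in $\hat\delta_l$, the estimate is unbiased.

(a) For a white residual, $\mathbb E\langle\lambda,t_L\rangle^2=\mathbb E\|t_L\|^2$. Summed over the biases of layer $l$, the function $S(v)$ equals $\mathbb E\|D_l(v)\|_F^2=C/2$, which is constant in $v$. Comparing (6) with the case of unit masks gives the ratio $\Lambda_l$.

For a translation-invariant scheme, $\mathbb E\,a(\gamma)^2$ depends only on the steps of $\gamma$. Given these steps, $\gamma_l$ is uniform. Thus (6) equals $\Lambda_l\sum_vS(v)$ for every parameter.

(b) Fix the masks. Apply Lemma 2(a) with $T=L$, $\mu=m$ and $Q_t(v,\nu)=\mathbf 1\{a_t(v)\ne0\}$. Then $Z/N=\Pr_\gamma(a(\gamma)\ne0)$. Cauchy–Schwarz over both the masks and the path gives
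$$1=(\mathbb E_\gamma\mathbb E\,a(\gamma))^2\le\Lambda_1\Pr(a(\gamma)\ne0).$$
Substituting the bound on $Z$ proves (b). ∎

### A.3 Proof of Theorem 1

**Unbiasedness.** We have $\sum_tu_0(t)=w$. For $|t|\le w$ we also have $u_0(t)+u_0(t-w)+u_0(t+w)\ge1$. The function $\bar u$ is a product of identical one-dimensional factors $\bar u_0$, and therefore
$$\bar u_0(t)\ge\frac{u_0(t)+\eta}{1+3\eta}\qquad(|t|\le w). \tag{8}$$

Write $\mathbb E_l$ for expectation over the masks given $y_L,\dots,y_l$. Whenever $\|v-y_l\|_\infty\le w$, the denominator in (3) is positive, so
$$\mathbb E_l\,a_{l-1}(v)=1,\qquad\mathbb E_l\,\frac{a_{l-1}(v)^2}{u(v-y_{l-1})}=\frac1{\bar u(v-y_l)}. \tag{9}$$
At the top layer,
$$\mathbb E\,a_L(v)=1,\qquad \mathbb E\,\frac{a_L(v)^2}{u(v-y_L)}=\frac N{w^d}. \tag{10}$$

If $a_l(\gamma_l)\neq0$, then $\|\gamma_l-y_l\|_\infty<w$, so (9) applies at $\gamma_{l-1}$. The partial products of $a(\gamma)$ therefore form a martingale with mean one. Translation invariance holds because $y_L$ is uniform.

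**Part (a).** We first show that, for $\eta=3\theta^2$ and $|t|<w$,
$$\frac13\sum_{k=-1}^1\frac1{\bar u_0(t+k)}\le\frac{e^{25/w^2}}{u_0(t)}. \tag{11}$$
Put $A=\cos(\theta t)\cos\theta$, $B=\sin(\theta t)\sin\theta$ and $J=A^2+B^2+\eta$. Then $u_0(t\pm1)=(A\mp B)^2$. Since $\eta\ge3B^2$, we have $J^2-A^2J=J(B^2+\eta)\ge4A^2B^2$. Consequently
$$\frac1{(A-B)^2+\eta}+\frac1{(A+B)^2+\eta}=\frac{2J}{J^2-4A^2B^2}\le\frac2{A^2}.$$
By (8), the left side of (11) is at most $(1+9\theta^2)(1+\frac23\tan^2\theta)/u_0(t)$. Now $\tan\theta\le2/w$ and $9\pi^2/4+8/3<25$, which proves (11).

For a random path, put $X_l=a(\gamma_L,\dots,\gamma_l)^2/u(\gamma_l-y_l)$. Average over the next jump using (9), and over the next step using (11) in each coordinate. This gives $\mathbb EX_{l-1}\le e^{25d/w^2}\,\mathbb EX_l$. By (10), $\mathbb EX_L=N/w^d$. Since $u\le1$, we have $\Lambda_l\le\mathbb EX_l$, and the bound on $\Lambda_l$ follows.

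Proposition 1(a) now gives the claim for white residuals. For correlated residuals, the support of $t_L$ gives
$$\langle\lambda,t_L\rangle^2\le(2w)^d\sum_v\langle\lambda(v),t_L(v)\rangle^2 .$$
The right side has expectation $(2w)^d\Lambda_l\sum_vS(v)$. By (6) with unit masks, the sum of $\sum_vS(v)$ over the parameters of layer $l$ is $\sum_v\mathbb E\|g_{l,v}\|^2$. This proves (4).

**Part (b).** Put $f_l(v)=\hat\delta_l(v)/\sqrt{u(v-y_l)}$. Then $\|\hat\delta_l\|\le\|f_l\|$, and (10) gives $\mathbb E\|f_L\|^2\le(N/w^d)\|\lambda\|^2$.

Condition on $y_L,\dots,y_l$, and translate so that $y_l=0$. The vector $\hat\lambda_{l-1}$ is supported on $\|v\|_\infty\le w$. By (9),
$$\mathbb E_l\|f_{l-1}\|^2\le\sum_{\|v\|_\infty\le w}\frac{\|\hat\lambda_{l-1}(v)\|^2}{\bar u(v)}. \tag{12}$$

The function $\sqrt{u_0}$ is $\theta$-Lipschitz. We can therefore write $\sqrt{u(v-k)}=\prod_i\big(\sqrt{u_0(v_i)}+e_i(v,k)\big)$ with $|e_i(v,k)|\le\theta$. Expanding this product gives
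$$\hat\lambda_{l-1}(v)=\sum_{I\subseteq\{1,\dots,d\}}B_I(v)\prod_{i\notin I}\sqrt{u_0(v_i)},\qquad B_I(v)=\sum_k\Big(\prod_{i\in I}e_i(v,k)\Big)W_l(k)^\top f_l(v-k).$$
By Cauchy–Schwarz,
$$\|\hat\lambda_{l-1}(v)\|^2\le\prod_i\big(u_0(v_i)+\eta\big)\sum_I\eta^{-|I|}\|B_I(v)\|^2 .$$

We have $B_\emptyset=W_l^\top f_l$. Each $W_l(k)$ is a submatrix of $W_l$, so $\|B_I\|\le K\theta^{|I|}\|W_l\|\|f_l\|$ for nonempty $I$. With $\eta=\theta$, equations (8) and (12) yield
$$\mathbb E_l\|f_{l-1}\|^2\le(1+3\theta)^d\Big(1+K^2\big((1+\theta)^d-1\big)\Big)\|W_l\|^2\|f_l\|^2\le e^{c/w}\|W_l\|^2\|f_l\|^2.$$
Iteration proves the first bound. The second is Cauchy–Schwarz in (2), where each sum has at most $(2w)^d$ nonzero terms. ∎

### A.4 Preparation lemmas for Theorem 2

**The network.** Fix an integer $1\le s\le L/4$. Let $\Gamma=\{-s,\dots,s\}^d$ and $G=|\Gamma|\le R$. Split the channels into groups of size $C'=C/G$, indexed by $\nu\in\Gamma$. Split the layers into consecutive blocks of length $s$, the last possibly incomplete.

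If $l$ is the $j$th layer of its block, put $k_l(\nu)_i=\operatorname{sign}(\nu_i)\mathbf 1\{j\le|\nu_i|\}$. These steps lie in $\mathcal K$ and sum to $\nu$ over a complete block.

Draw independent matrices $O_l$. In the first layer of a block, $O_l$ is Haar distributed on $SO(C)$. In the other layers it is block diagonal, with an independent Haar matrix in $SO(C')$ for each group. Define
$$(W_lx)(v,\nu)=\big[O_l\,x(v+k_l(\nu))\big]_\nu,\qquad b_l=0,\qquad\beta_l=(2\sqrt C)^{-l}.$$
Each $W_l$ is a pixelwise rotation followed by shifts of the groups, so it is orthogonal. The gates are signs.

**Lemma 3.** *Every gate pattern $D\in\{\pm1\}^{LNC}$ is produced by an input $x_0(D)\in(-1,1)^{NC}$ for which all preactivations are nonzero.*

*Proof.* Start from $x_L=0$, and set $z_l=D_l(x_l+\beta_l\mathbf 1)$ and $x_{l-1}=W_l^\top z_l$. If $\|x_l\|_\infty<\beta_l$, then $z_l$ has nonzero entries with signs $D_l$, and $\sigma_l(z_l)=x_l$. Moreover $\|x_{l-1}\|_\infty<2\sqrt C\beta_l=\beta_{l-1}$. Induction ends at $\beta_0=1$. ∎

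The hard input is $x_0(D)$, with $D$ uniform and independent of the weights.

Define $NC\times C$ matrices by $H_0(v)=I_C$ and $H_l=D_lW_lH_{l-1}$. Write $H=H^D=H_L$. Since $H_1(v)=D_1(v)O_1$ and all factors are orthogonal,
$$g=O_1H^\top\lambda,\qquad\|H\|_F^2=NC. \tag{13}$$
The block $H(v)$ depends only on gates at pixels in $\mathcal B(v)=v+\{-L,\dots,L\}^d$, a set of size $R$. Each $H_l(v)$ is a contraction applied to a stack of at most $R$ identity matrices. Hence
$$\|H_l(v)\|\le\sqrt R. \tag{14}$$

For two patterns $D,D'$, let $q_l(v,\nu)\in[-1,1]$ be the average of the products of their signs at layer $l$, pixel $v$ and group $\nu$. Set $\kappa_0=1$ and, with $v'=v+k_l(\nu)$,
$$\kappa_l(v,\nu)=q_l(v,\nu)\cdot\begin{cases}G^{-1}\sum_{\nu'}\kappa_{l-1}(v',\nu')&\text{if $l$ starts a block},\\ \kappa_{l-1}(v',\nu)&\text{otherwise.}\end{cases} \tag{15}$$
Put $\kappa(v)=G^{-1}\sum_\nu\kappa_L(v,\nu)$, so that $|\kappa(v)|\le1$.

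We use the following concentration theorem (Meckes, 2019, Theorem 5.17). Let $F$ be a function of independent Haar matrices in special orthogonal groups of matrix size at least $C'$. If $F$ is $\ell$-Lipschitz for the Euclidean sum of the Frobenius distances, then
$$\Pr(F\ge\mathbb EF+t)\le\exp\big(-(C'-2)t^2/(24\ell^2)\big). \tag{16}$$

**Lemma 4.** *Put $\varepsilon=20R^{7/2}C^{-1/2}$ and $\alpha^2=192R(\ln C)/C$. With probability at least $9/10$ over the weights, every entry of $O_L$ has modulus at most $\alpha$, and*
$$C^{-1}\langle H^D(v),H^{D'}(v)\rangle_F\le\kappa(v)+\varepsilon\qquad\text{for all }v,D,D'.$$

*Proof.* Fix $v,D,D'$ and call the left side $F$. For a Haar matrix $O\in SO(r)$ with $r\ge3$, we have $\mathbb E\,OXO^\top=(\operatorname{tr}X/r)I$. Apply this to $X=H^D_{l-1}(v')H^{D'}_{l-1}(v')^\top$, or to its diagonal blocks when $O_l$ is block diagonal. It follows that $\mathbb E\langle H^D_l(v,\nu),H_l^{D'}(v,\nu)\rangle_F/C'$ satisfies (15). Therefore $\mathbb EF=\kappa(v)$.

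Replace one $O_l$ by another admissible matrix $O_l+\Delta$. The change in $H(v)$ is a contraction applied to the stack of matrices $\Delta H_{l-1}(v')$ with $v'\in\mathcal B(v)$. By (14), its Frobenius norm is at most $R\|\Delta\|_F$. Also $\|H(v)\|_F\le\sqrt{RC}$. Changing the layers one at a time shows that $F$ is $\ell$-Lipschitz with $\ell^2=4R^3L/C$.

Since $C'-2\ge C/(2R)$ and $2L\le R$, inequality (16) gives
$$\Pr\big(F>\kappa(v)+\varepsilon\big)\le\exp\big(-C^2\varepsilon^2/(192R^5)\big)\le e^{-2R^2C}.$$
By translation invariance it suffices to treat one pixel $v$. There are $2^{2LRC}\le2^{R^2C}$ pairs of patterns on $\mathcal B(v)$. The total failure probability is thus at most $e^{-R^2C}$.

Finally, apply (16) to each entry of $O_L$ and to its negative. These functions have mean zero and are $1$-Lipschitz. The entry bound therefore fails with probability at most $2C^{-2}$. ∎

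From now on, fix weights for which Lemma 4 holds. For a nonempty set $A$ of gate patterns, let $\rho_A$ be its density in the cube, and let $\mathbb E_A$ denote the uniform average over $A$. Let $h_v$ be the relative entropy, in nats, of the gates on $\mathcal B(v)$ under this law with respect to uniform signs.

Shearer's inequality (Chung et al., 1986) states that if a family of sets covers each coordinate $R$ times, then the sum of the marginal entropies is at least $R$ times the joint entropy. Each pixel lies in exactly $R$ of the sets $\mathcal B(v)$. Hence
$$\sum_vh_v\le R\ln(1/\rho_A). \tag{17}$$

**Lemma 5.** *For every $A$ and $v$,*
$$\|\mathbb E_AH(v)\|_F^2\le2Rh_v\min\{1,\ 4\alpha^2(h_v+1)\}.$$

*Proof.* For any function $F$ of the gates on $\mathcal B(v)$, the variational formula for relative entropy gives
$$\mathbb E_AF\le h_v+\ln\mathbb E_{\rm unif}\,e^F. \tag{18}$$
We also use two standard bounds for a weighted sum $X$ of independent fair signs whose squared coefficients sum to at most $\varsigma^2$:
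$$\mathbb E\,e^{tX}\le e^{t^2\varsigma^2/2},\qquad\mathbb E\,e^{X^2/(4\varsigma^2)}\le\sqrt2. \tag{19}$$

Fix a matrix $\Psi$ with $\|\Psi\|_F=1$ and rows $\Psi_i$. Write $H(v)=D_L(v)Y$, where $Y$ has rows $Y_i$ and does not depend on $D_L$. Put
$$X_i=\langle\Psi_i,Y_i\rangle,\qquad S=\sum_iX_i^2,\qquad f=\langle\Psi,H(v)\rangle_F=\sum_iD_L(v)_{ii}X_i.$$
Conditioning on the lower layers in (19) gives $\mathbb E_{\rm unif}\,e^{tf-t^2S/2}\le1$. Apply (18) and optimize over $t$ to obtain
$$(\mathbb E_Af)^2\le2h_v\,\mathbb E_AS .$$

By (14), $S\le R$. For a second bound, let $v'$ be the pixel read by channel $i$ of layer $L$ at $v$, and let $Y'=(W_{L-1}H_{L-2})(v')$. Then
$$X_i=\sum_j(O_L)_{ij}\,D_{L-1}(v')_{jj}\,\langle Y'_j,\Psi_i\rangle .$$
Under the uniform law, and given the gates below layer $L-1$, this is a weighted sum of fair signs. Since $\|Y'\|\le\sqrt R$, its squared coefficients sum to at most $\alpha^2R\|\Psi_i\|^2$. Equations (18) and (19) give $\mathbb E_AX_i^2\le4\alpha^2R\|\Psi_i\|^2(h_v+1)$.

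Thus $\mathbb E_AS\le R\min\{1,4\alpha^2(h_v+1)\}$. Maximizing over $\Psi$ proves the lemma. ∎

### A.5 Arbitrary encodings: Proof of Theorem 2

For $p=2$, take $s=1$. For $p=1$, take the least $s$ with $(2s+1)^d\ge368m$, so that $s\le(368m)^{1/d}$. If this $s$ exceeds $L/4$, take $s=1$ instead. In that case $L/m^{1/d}$ is bounded, and part (a) follows from the case $p=2$ after enlarging $c_2$.

**Part (a).** Fix the seed. The encoder partitions the gate patterns into at most $2^M$ cells $A$. The decoder's output is a function of the cell and of $\lambda$, and $\lambda$ is independent of the gates. By (13), the conditional mean of $g$ given the decoder's information is $O_1(\mathbb E_AH)^\top\lambda$. Cauchy–Schwarz therefore gives
$$\operatorname{corr}^2(\hat g,g)\le\frac1{NC}\;\mathbb E_{\rm seed}\sum_A\rho_A\|\mathbb E_AH\|_F^2. \tag{20}$$
We bound the sum for every partition. Put $h=2M\ln2$.

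*Small cells.* Lemma 5 and (17) give $\|\mathbb E_AH\|_F^2\le2R^2\ln(1/\rho_A)$. The function $\rho\ln(1/\rho)$ increases on $(0,1/e)$. Hence the cells with $\rho_A<e^{-h}$ contribute at most
$$2^M\cdot e^{-h}\cdot2R^2h=2^{1-M}R^2h. \tag{21}$$

*Light pixels.* Now fix a cell with $\rho_A\ge e^{-h}$. Call $v$ *heavy* if $h_v>C^{3/4}$, and *light* otherwise. By Lemma 5 and (17),
$$\sum_{v\text{ light}}\|\mathbb E_AH(v)\|_F^2\le16\alpha^2R^2C^{3/4}h\le cR^3C^{-1/4}(\ln C)\,M. \tag{22}$$

*Heavy pixels.* By (17), the set $\mathcal H$ of heavy pixels has size at most $RhC^{-3/4}$. Draw $D,D'$ independently and uniformly from $A$. Lemma 4 gives
$$\sum_{v\in\mathcal H}\|\mathbb E_AH(v)\|_F^2=\sum_{v\in\mathcal H}\mathbb E\langle H^D(v),H^{D'}(v)\rangle_F\le C\,\mathbb E\sum_{v\in\mathcal H}\kappa(v)+C\varepsilon|\mathcal H|. \tag{23}$$

Let $\mathcal U=\bigcup_{v\in\mathcal H}\mathcal B(v)$. This set depends only on $A$. The number of triples $(l,v,\nu)$ with $v\in\mathcal U$ is at most
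$$LGR|\mathcal H|\le R^4hC^{-3/4}\le h .$$
For independent uniform patterns on the whole cube, the overlaps $q_l(v,\nu)$ are independent averages of $C'$ fair signs. By (19) and Markov's inequality, the event
$$\frac{C'}4\sum_{l,\ v\in\mathcal U,\ \nu}q_l(v,\nu)^2>4h$$
then has probability at most $e^{-3h}$. Conditioning both patterns on $A$ multiplies this probability by at most $e^{2h}$. Thus, except with probability $e^{-h}$,
$$\frac1G\sum_{l,\ v\in\mathcal U,\ \nu}q_l(v,\nu)^2\le\frac{16h}C\le23mL. \tag{24}$$

Suppose that (24) holds. Run the recursion (15) with $q^+=|q|\mathbf 1_{\mathcal U}$ in place of $q$, and call the result $\kappa^+$. For $v\in\mathcal H$, every path contributing to $\kappa(v)$ stays in $\mathcal U$, so $\kappa(v)\le\kappa^+(v)$. The total mass $G^{-1}\sum_{v,\nu}\kappa_l^+(v,\nu)$ does not increase with $l$.

Let $T=\lfloor L/s\rfloor$, so that $T\ge4$ and $T\ge L/(2s)$. For each complete block $t$, let $Q_t(v,\nu)$ be the product of the $s$ values of $q^+$ along the route of group $\nu$ that is at $v$ in layer $ts$. The mass of $\kappa^+$ at layer $sT$ is exactly the quantity $Z$ of Lemma 2. Therefore $\sum_{v\in\mathcal H}\kappa(v)\le Z$.

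Each $Q_t$ is at most each of its $s$ factors. At each layer of a block, the routes visit every pair $(v,\nu)$ exactly once. Hence (24) gives
$$\frac1G\sum_{t,v,\nu}Q_t(v,\nu)^2\le\frac{23mL}s\le46mT.$$
Apply Lemma 2 with $\mu=46m$, using part (a) when $p=2$ and part (b) when $p=1$. In both cases,
$$Z\le Z_*:=c\,m\exp(-c_1L/m^{p/d}).$$

On the exceptional event, use $|\kappa(v)|\le1$. Since $e^{-h}\le\varepsilon$, the right side of (23) is at most
$$CZ_*+2C\varepsilon|\mathcal H|\le CZ_*+40R^{9/2}C^{-1/4}h. \tag{25}$$

*Conclusion.* Combining (21), (22) and (25), and using $M\ge C$, we find
$$\sum_A\rho_A\|\mathbb E_AH\|_F^2\le CZ_*+cR^5C^{-1/5}M .$$
Substitute this into (20), with $M=mLC$ and $L\le R$. This proves (a).

**Part (b).** Take $w=\lfloor(m^{1/d}+1)/2\rfloor$. Then $2\le w\le n/2$, $w\ge m^{1/d}/3$ and $(2w-1)^d\le m$. The bias gradient needs only the signs in the windows, which occupy at most $M$ bits. The centers come from the shared seed. Theorem 1 shows that the scheme is unbiased.

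For $p=2$, let $\mathcal F_l$ be generated by all gates and by $O_1,\dots,O_l$. The squared norm in (5) equals $\sum_k\|[O_lt_k]_k\|^2$, whose conditional mean is $K^{-1}\sum_k\|t_k\|^2$. The network is therefore isotropic. Summed over the entries of $b_1$, the function $S(v)$ of Lemma 1 equals $C$. By (6) and (13), the relative second moment averaged over the weights is $\Lambda_1$, which Theorem 1(a) bounds by $(N/w^d)e^{25dL/w^2}$. By Markov's inequality, the relative second moment is at most twice this bound with probability at least $1/2$. We choose weights for which this event and the event of Lemma 4 both hold.

For $p=1$, the vector $\hat\lambda_1$ is independent of the fair signs $D_1$. The cross terms in $\|\sum_v\hat\delta_1(v)\|^2$ therefore have mean zero. All convolutions are orthogonal, so Theorem 1(b) gives
$$\mathbb E\|\hat g\|^2=\mathbb E\|\hat\delta_1\|^2\le\frac N{w^d}\,e^{cL/w}\,NC .$$
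By (13), $\mathbb E\|g\|^2=NC$, which proves (b). ∎
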